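# Minimax optimal estimation under double sparsity without sparse group normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Yin proved that sparse group Lasso and sparse group Slope are minimax optimal under two design conditions: a restricted eigenvalue condition, and a sparse group normalization that bounds the upper sparse eigenvalues inside every group. This paper extends their theorems to designs in which only the columns are normalized. We add to their penalties a group penalty on the fitted values. The resulting second-order cone program has squared error of order
$$\frac{\sigma^2}{n}\Big(ss_0\log\frac{ed}{s_0}+(1+\rho^2)\,s\log\frac{em}{s}\Big),$$
where $\rho\le\sqrt{s_0}$ measures cancellation between groups. We have $\rho=0$ as soon as the active groups are normalized. We have $\rho=O(1)$ if different groups are not nearly collinear, however large the eigenvalues inside the groups are. The change of penalty is necessary: on a design with $\rho\le1$, every sign-invariant norm loses the whole benefit of the group structure. A low-degree lower bound gives evidence that no efficient estimator improves the dependence on $\rho$. We also verify the conditions for sub-Gaussian designs.

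*Key words*: double sparsity, minimax optimality, correlated groups, Gaussian correlation inequality, low-degree polynomials.

## 1 Introduction

Sparsity makes regression possible when covariates outnumber observations. The Lasso [19] exploits sparsity of coordinates, and the group Lasso [21] exploits sparsity of groups. Under double sparsity both are present. Of $m$ groups with $d$ variables each, at most $s$ are active, and together they contain at most $ss_0$ nonzero coefficients. The standard estimator is the sparse group Lasso [16]. The benchmark for the squared error is $\sigma^2H/n$, where
$$H=ss_0\log\frac{ed}{s_0}+s\log\frac{em}{s}.$$

Cai, Zhang and Zhou [6] proved a lower bound of this order and nearly matched it under an incoherence-type condition. Zhang, Li, Liu and Yin [22] attained it adaptively by iterative hard thresholding, under a restricted isometry condition. Li, Zhang and Yin [10], building on Bellec, Lecué and Tsybakov [2], attained it with sparse group Lasso and with a sparse group version of Slope [3]. They assume a restricted eigenvalue (RE) constant $\theta_0>0$ and the *sparse group normalization* $\vartheta_{[m]}\le1$. Here, for a set $J$ of groups,
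$$\vartheta_J=\max_{j\in J}\ \max_{S\subseteq G_j,\ |S|=s_0}\|X_S\|_{op}/\sqrt n .$$

For a general design, rescaling their theorem gives the squared error $\vartheta_{[m]}^2\sigma^2H/(n\theta_0^4)$. Variables are often grouped precisely because they are correlated. If the correlation inside a single group, active or not, equals $1/2$, then $\vartheta_{[m]}^2\ge s_0/2$. The bound is then no better than the rate of the ordinary Lasso. To our knowledge, all published polynomial-time guarantees of order $\sigma^2H/n$ bound the upper sparse eigenvalues inside the groups.

Our remedy is to penalize also the fitted norms $\|X_{G_j}\beta_{G_j}\|_n$. This device is not new. Simon and Tibshirani [17] proposed it for the group Lasso and the sparse group Lasso, group Slope [5] uses it, and it is standard in sparse additive models [8, 13, 18]. The closest theory is that of Tan and Zhang [18]. Their oracle inequality retains the within-group seminorm of the target. Here that seminorm would be $\|\beta^*\|_1$, which is unbounded over the double sparse class.

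### 1.1 Our contributions

- We bound the stochastic error under column normalization alone (Theorem 1). The envelope does not involve $s_0$.
- Under the RE condition of [10], we replace $\vartheta_{[m]}^2H$ by $H+\rho^2s\log(em/s)$ (Theorem 2 and Corollary 1). Here $\rho=\min(\vartheta_J,1/\kappa)$, $J$ is the set of active groups, and $\kappa$ is a between-group compatibility constant. Theorem 3 treats Slope. Both main theorems of [10] are recovered, up to a numerical factor, with normalization required only on the active groups (Corollary 2).
- We exhibit a design on which our estimators have risk of order $\sigma^2H/n$, while the estimators of [10] have risk at least of order $\sigma^2ss_0\log(m)/n$ for every fixed choice of weights (Theorem 5).
- We show that improving the term $\rho^2s\log(em/s)$ would solve a testing problem on which low-degree polynomials fail (Theorem 6). This is evidence of computational hardness, not a proof of it.
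- For sub-Gaussian designs with uncorrelated groups and covariance bounded below, we show that $n\gtrsim H$ observations suffice (Theorem 7). Only the variances are bounded from above.

## 2 Statement of the problem

### 2.1 Model description

We observe $y=X\beta^*+\xi$, where $X\in\mathbb R^{n\times p}$, $\xi\sim\mathcal N(0,\sigma^2I_n)$, and $\sigma$ is known, as in [10]. The groups $G_1,\dots,G_m$ partition $[p]$ and have size $d$. For $s\in[m]$ and $s_0\in[d]$, the parameter lies in
$$\mathcal{DS}(s,s_0)=\{\beta:\ \#\{j:\beta_{G_j}\neq0\}\le s,\ \|\beta\|_0\le ss_0\}.$$
Throughout, $J$ is a set of at most $s$ groups that contains the active groups of $\beta^*$. We write $\|v\|_n^2=n^{-1}\sum_iv_i^2$.

**Condition 1 (Column normalization).** Every column $X_k$ of $X$ satisfies $\|X_k\|_n\le1$.

Sparse group normalization implies Condition 1. Conversely, Condition 1 gives only $\vartheta_J\le\sqrt{s_0}$.

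### 2.2 Notation and preliminaries

For a vector $b$, let $b_{i^*}$ be its $i$-th largest absolute entry. For a positive non-increasing sequence $\omega$, put $|b|_\omega=\sum_i\omega_ib_{i^*}$. This equals the maximum of $\sum_i\omega_{\pi(i)}|b_i|$ over permutations $\pi$, so it is a norm and is monotone in each $|b_i|$. Finite weight sequences are extended by repeating their last term.

Set
$$w_i=\sqrt{\log(2ed/i)}\quad(i\le d),\qquad \nu_j=\sqrt{\log(4em/j)}\quad(j\le m),$$
$$W(u)=\sum_{j=1}^m|u_{G_j}|_w,\qquad f_j(u)=\|X_{G_j}u_{G_j}\|_n,\qquad f(u)=(f_j(u))_{j\le m}.$$
Given group weights $\mu_1\ge\dots\ge\mu_m$, put $\lambda_j^2=w_{s_0}^2+2\mu_j^2/s_0$ and $\tilde\lambda_i=\lambda_{\lceil i/s_0\rceil}$. We consider three choices of $\mu$ and of a norm $\|\cdot\|_*$.

- **(L)** $\mu_j=\nu_s$ for all $j$, and $\|u\|_*=\lambda_s\big(\|u\|_1+\sqrt{s_0}\sum_j\|u_{G_j}\|_2\big)$.
- **(S)** $\mu_j=\nu_j$, and $\|u\|_*=|u|_{\tilde\lambda}+\sqrt{s_0}\,\big|(\|u_{G_j}\|_2)_j\big|_\lambda$.
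- **(W)** $\mu_j=\nu_j$, and $\|u\|_*=W(u)$.

Up to scaling, the norms in (L) and (S) are the sparse group Lasso and sparse group Slope penalties of [10]. The formula for $\|\cdot\|_*$ in (S) also covers (L), with constant weights. In all three cases let
$$M^2=\sum_{j\le s}\mu_j^2,\qquad \Lambda^2=s_0\sum_{j\le s}\lambda_j^2=ss_0w_{s_0}^2+2M^2 .$$
Since $\sum_{j\le s}\log(s/j)\le s$, we have $M^2\asymp s\log(em/s)$ and $H\le\Lambda^2\le7H$.

The additional penalty is $F(u)=|f(u)|_\mu$. In the analysis we use its active and inactive parts,
$$F_{\rm in}(u)=|f_J(u)|_\mu,\qquad F_{\rm out}(u)=\sum_{j=1}^{m-|J|}\mu_{s+j}\,(f_{J^c}(u))_{j^*}.$$

For $\gamma\in(0,1)$ and $a\ge1$, the estimator is
$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|_n^2+\frac{2\sigma}{\sqrt n}\big\{A\|\beta\|_*+6F(\beta)\big\},\qquad A=\frac{36a}{\gamma}.\tag{1}$$
The default choice is $a=1$. Sorted $\ell_1$ norms have linear programming representations of polynomial size, so (1) is a second-order cone program of polynomial size.

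Section 3 controls the noise. Sections 4 and 5 give the upper bounds, Section 6 gives the lower bounds, and Section 7 treats random design. All proofs are in the appendix.

## 3 Bound on the stochastic errors

Define the envelope
$$N(u)=W(u)+\sum_{j=1}^m\nu_{s+j}\,f(u)_{j^*}.$$

**Theorem 1.** Assume Condition 1. For every $s\in[m]$ and $t>0$, with probability at least $1-e^{-t}$,
$$\frac{\xi^\top Xu}{\sigma\sqrt n}\le2N(u)+2\sqrt{s+1+t}\,\|Xu\|_n\qquad\text{for all }u\in\mathbb R^p.\tag{2}$$

**Remark 1.** The form of (2), an envelope plus a multiple of $\|Xu\|_n$, comes from [2] and is also used in [10]. Here the cost of searching inside a group is charged to the coefficients, and the cost of searching among groups is charged to the fitted values. This is why no upper eigenvalue appears.

The shifted weights $\nu_{s+j}$ allow us to leave the inactive groups unnormalized. We obtain them from the Gaussian correlation inequality followed by concentration, a combination familiar from discrepancy theory [14].

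**Remark 2.** The proof uses the law of $\xi$ only through the expectation of one convex function. Suppose that $\xi$ is centered and that $\mathbf P(|v^\top\xi|>\sigma x)\le2e^{-x^2/2}$ for all unit vectors $v$ and all $x\ge0$. By [20, Theorem 1.1], $\xi$ is dominated in convex order by $\mathcal N(0,c^2\sigma^2I_n)$ for a universal $c$. Theorems 1–3 therefore hold for such noise, with $c\sigma$ in place of $\sigma$, even if its coordinates are dependent.

## 4 Main results for sparse group Lasso

The following lemma and the two conditions after it apply to all three cases.

**Lemma 1.** Let $\beta\in\mathcal{DS}(s,s_0)$ have its active groups in $J$. For all $u\in\mathbb R^p$:

(a) $W(u)\le\|u\|_*$ and $N(u)\le W(u)+F_{\rm in}(u)+F_{\rm out}(u)$;

(b) $\|\beta\|_*-\|\beta+u\|_*\le4\Lambda\|u\|_2-\|u\|_*$;

(c) $F(\beta)-F(\beta+u)\le F_{\rm in}(u)-F_{\rm out}(u)$.

**Condition 2 (Restricted eigenvalue).** The following constant is positive:
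$$\theta=\inf\Big\{\frac{\|Xu\|_n}{\|u\|_2}:\ u\ne0,\ \ \|u\|_*+\frac2AF_{\rm out}(u)\le\frac{4\Lambda}{1-\gamma}\|u\|_2\Big\}.$$

Let $\theta_0$ be the same infimum with the term $F_{\rm out}$ deleted. In cases (L) and (S), $\theta_0$ is exactly the constant $\theta(s,s_0,\frac{2(1+\gamma)}{1-\gamma})$ of the SSGRE and WSGRE conditions in Theorems 3 and 4 of [10]. Since $\theta\ge\theta_0$, those conditions imply Condition 2.

**Condition 3 (Between-group compatibility).** The following constant is positive, with the convention $\inf\emptyset=\infty$:
$$\kappa(a)=\inf\Big\{\frac{M\|Xu\|_n}{F_{\rm in}(u)}:\ 2a\|u\|_*+\frac14F_{\rm out}(u)<F_{\rm in}(u)\Big\}.$$

This is a compatibility condition of the kind used for additive models [13, 18]. It concerns only vectors whose groupwise fits are large compared with their coefficients, and it asks that these fits do not cancel. The function $\kappa(a)$ is non-decreasing.

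**Lemma 2.**

(a) In case (L), $\kappa(a)=\infty$ whenever $a\ge\vartheta_JM/\Lambda$. In cases (L) and (S), $\kappa(a)=\infty$ whenever $a\ge\vartheta_J$.

(b) If $\|Xu\|_n^2\ge\kappa_1^2\sum_{j\in J}f_j(u)^2$ on the cone in Condition 3, then $\kappa(a)\ge\kappa_1$. In particular, $\kappa(a)\ge1$ when different groups are orthogonal.

By (a), Condition 3 is vacuous in the setting of [10]. By (b), it can also hold when $\vartheta_J^2$ is of order $s_0$.

**Theorem 2.** Consider case (L). Let $\beta^*\in\mathcal{DS}(s,s_0)$ and assume Conditions 1–3. For $t>0$ put $r=2\sqrt{s+1+t}+8M/\kappa(a)$. With probability at least $1-e^{-t}$, every solution of (1) satisfies
$$\|X(\hat\beta-\beta^*)\|_n\le\frac{\sigma}{\gamma\sqrt n}\max\Big\{\frac{216\,a\Lambda}{\theta},\ 3r\Big\},\qquad
\|\hat\beta-\beta^*\|_2\le\frac{\sigma}{\gamma\sqrt n}\max\Big\{\frac{216\,a\Lambda}{\theta^2},\ \frac{r^2}{24\,a\Lambda}\Big\}.\tag{3}$$

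Suppose that $a=1$ and that $\gamma$, $\theta$ and $\kappa(1)$ are bounded away from zero. Then both squared errors are $O(\sigma^2H/n)$ with probability at least $1-e^{-H}$. Integrating over $t$ gives the same order in expectation.

To describe all column-normalized designs at once, define in case (L)
$$\rho_J=\min\{\vartheta_J,\ 1/\kappa(1)\}\in[0,\sqrt{s_0}].$$

**Corollary 1.** Consider case (L). Let $\beta^*\in\mathcal{DS}(s,s_0)$, and assume only Condition 1 and $\theta_0>0$. Take any $\rho\ge\rho_J$ and set $a=\max(1,\rho M/\Lambda)$. With probability at least $1-e^{-H}$,
$$\theta_0^2\|X(\hat\beta-\beta^*)\|_n^2+\theta_0^4\|\hat\beta-\beta^*\|_2^2\le\frac{C\sigma^2}{\gamma^2n}\Big(ss_0\log\frac{ed}{s_0}+(1+\rho^2)\,s\log\frac{em}{s}\Big),\tag{4}$$
where $C$ is an absolute constant.

**Remark 3.** The corresponding bound from [10] has $\vartheta_{[m]}^2H$ in place of the bracket. Inequality (4) improves on it in three ways:

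- The within-group term carries no eigenvalue factor.
- Upper eigenvalues of the inactive groups do not enter.
- Upper eigenvalues of the active groups cost nothing unless different groups can cancel.

The choice of $a$ requires an upper bound on $\rho_J$. The prediction bound in (3) is already linear in $1/\kappa(1)$ at $a=1$.

## 5 Main results for sparse group Slope

In case (S), the estimator (1) does not depend on $s$. In case (W), it depends on neither $s$ nor $s_0$.

**Theorem 3.** Theorem 2 holds without change in cases (S) and (W), with $\Lambda$, $M$, $\theta$ and $\kappa(a)$ defined from the corresponding weights and norm.

Combining Theorems 2 and 3 with Lemma 2(a) gives a statement that involves no new condition.

**Corollary 2.** Consider case (L) or (S) with $a=1$, and let $\beta^*\in\mathcal{DS}(s,s_0)$. Assume Condition 1, $\theta_0>0$ and $\vartheta_J\le1$. With probability at least $1-e^{-t}$,
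$$\|\hat\beta-\beta^*\|_2\le\frac{\sigma\Lambda}{\gamma\sqrt n}\max\Big\{\frac{216}{\theta_0^2},\ \frac{s+1+t}{6\Lambda^2}\Big\}.$$

Apart from a larger numerical constant, this is the conclusion of Theorems 3 and 4 of [10]. It needs sparse group normalization on at most $s$ groups instead of all $m$.

The cones in case (W) differ from those of [10], and we do not claim Corollary 2 for that case. Its conditions hold for orthogonal groups with nonsingular Gram matrices, and for the random designs of Section 7.

## 6 Lower bounds

### 6.1 Minimax lower bound

The lower bound in [10] is of order $\sigma^2H/(n\vartheta_{[m]}^2)$. The factor $\vartheta_{[m]}^2$ can be removed, as a direct consequence of [2].

**Theorem 4.** There is an absolute constant $c>0$ such that, for every design satisfying Condition 1,
$$\inf_{\tilde\beta}\ \sup_{\beta^*\in\mathcal{DS}(s,s_0)}\mathbf P\big(\|\tilde\beta-\beta^*\|_2^2\ge c\sigma^2H/n\big)\ge c .$$

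### 6.2 Lower bound for sign-invariant penalties

Call a seminorm *sign-invariant* if changing the sign of any coordinate leaves it unchanged. Sparse group Lasso and sparse group Slope penalties are sign-invariant for all weights, and they remain so after rescaling columns or groups.

Let $n\ge p$, and consider a design with
$$X^\top X/n=I_m\otimes\tfrac12(I_d+\mathbf 1\mathbf 1^\top).\tag{5}$$
It satisfies Condition 1, $\theta_0\ge1/\sqrt2$ and $\kappa(1)\ge1$. All three versions of (1) therefore have risk $O(\sigma^2H/n)$ on this design.

**Theorem 5.** Assume (5), $s_0\ge2$, $sd\le m^{1/4}$ and $m\ge m_0$, where $m_0$ is an absolute constant. Let $\mathcal P$ be any sign-invariant seminorm, which may depend on $X,s,s_0,\sigma$. The minimizer $\tilde\beta$ of $\|y-X\beta\|_n^2+2\mathcal P(\beta)$ satisfies
$$\sup_{\beta^*\in\mathcal{DS}(s,s_0)}\mathbf E\|\tilde\beta-\beta^*\|_2^2\ge\frac{\sigma^2ss_0\log m}{8n}.$$

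For example, take $s_0=d=\lceil\log m\rceil$. Then (1) has risk of order $\sigma^2s\log(m)/n$, while every such penalty has risk at least of order $\sigma^2s\log^2(m)/n$.

### 6.3 Low-degree lower bound

We now ask whether the term $\rho^2s\log(em/s)$ in (4) can be reduced. Fix $\gamma=1/2$ and case (L). For an integer $q$, let $\mathcal X(q)$ be the class of designs that satisfy Condition 1, $\theta_0\ge1/6$, and $\rho_J\le4\sqrt q$ for all $|J|\le s$. On this class, Corollary 1 gives squared error $O(\sigma^2(H+qs\log m)/n)$.

Consider the following testing problem, based on $2n$ observations of $(z,y)\in\mathbb R^m\times\mathbb R$. Under $\mathbb Q$, the observations are i.i.d. $\mathcal N(0,I_{m+1})$. Under $\mathbb P$, we first draw $v\in\mathbb R^m$ uniformly among the vectors with $s$ entries equal to $s^{-1/2}$ and the others zero. Given $v$, the observations are i.i.d. $\mathcal N(0,I+B_v)$, where
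$$B_v=\begin{pmatrix}-(1-1/q)\,vv^\top& bv\\ bv^\top&0\end{pmatrix},\qquad b^2=\frac{s\log m}{16n}.$$
The use of a sparse negative spike as a source of hardness for regression is taken from Brennan and Bresler [4] and from Kelner, Koehler, Meka and Rohatgi [7].

**Theorem 6.** There is an absolute constant $C$ such that the following holds. Let $m\to\infty$, with $s\le m^{1/3}$, $2\le q\le s_0$ and $Csd\log m\le n\le s^2$.

(a) Suppose that an estimator satisfies $\|\tilde\beta-\beta^*\|_2^2\le\sigma^2qs\log(m)/(8n)$ with probability tending to one, uniformly over $X\in\mathcal X(q)$, $\beta^*\in\mathcal{DS}(s,s_0)$ and the known value of $\sigma$. Then one call to this estimator, with polynomial additional work, tests $\mathbb Q$ against $\mathbb P$ with both error probabilities tending to zero.

(b) Uniformly over polynomials $\psi$ of degree at most $s^2/n$ in the observations,
$$|\mathbf E_{\mathbb P}\psi-\mathbf E_{\mathbb Q}\psi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\psi}.$$

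For $s\approx m^{1/3}$, $n\approx s^{3/2}$ and polylogarithmic $d$, part (b) reaches degree about $m^{1/6}$. Failure of polynomials of such degree is commonly taken as evidence that no polynomial-time test exists [9]. If that is so for this problem, then Theorems 4 and 6 show that (4) is the best polynomial-time estimation rate on $\mathcal X(q)$ in this regime, for every $q$ between $2$ and $s_0$.

## 7 Random design

Let the rows of $X$ be independent copies of $\Sigma^{1/2}\zeta$, where $\zeta$ is isotropic and $\|v^\top\zeta\|_{\psi_2}\le\alpha$ for all unit vectors $v$. Write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\bar f_j(u)^2=u_{G_j}^\top\Sigma_{G_jG_j}u_{G_j}$.

**Theorem 7.** Suppose that $\Sigma_{kk}\le1/4$ for all $k$, and that for some $\theta_1,\kappa_1>0$,
$$\|u\|_\Sigma^2\ge\theta_1^2\|u\|_2^2\quad\text{and}\quad \|u\|_\Sigma^2\ge\kappa_1^2\sum_j\bar f_j(u)^2\qquad\text{for all }u .$$
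Fix one of the three cases and take $a=1$. There are constants $C=C(\alpha,\gamma)$ and $c=c(\alpha)>0$ such that, if
$$n\ge C\Big(\frac{H}{\theta_1^2}+\frac{s\log(em/s)}{\kappa_1^2}\Big),$$
then with probability at least $1-2e^{-cn}$, Condition 1 holds, and $\theta\ge\theta_1/2$ and $\kappa(1)\ge\kappa_1/4$ for all $|J|\le s$.

**Remark 4.** If $\Sigma$ is block diagonal, then $\kappa_1=1$. If also $\theta_1$ is bounded below, $n\gtrsim H$ observations give the rate $\sigma^2H/n$. The largest eigenvalue of every block may be of order $d$. The sub-Gaussian results of [10] require every $s_0\times s_0$ principal submatrix of every block to have bounded norm.

## 8 Discussion

Sparse group normalization cannot simply be dropped for the estimators of [10], but efficient estimation at the minimax rate does not require it. Once the fitted values of each group are penalized, large eigenvalues inside the groups are harmless. The remaining cost comes from cancellation between groups, and it affects only the term $s\log(em/s)$.

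Several questions remain. Theorem 6 concerns low-degree polynomials, and a reduction from a standard hard problem would be stronger evidence. We have assumed that $\sigma$ is known. Finally, the $\ell_2$ bound in Corollary 1 uses an upper bound on $\rho_J$, and it would be useful to select $a$ from the data.

## Technical Proofs

### A.1 Proof of Theorem 1

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^n$. We use two known facts.

- (Maurey [12].) For every closed set $K$ with $\Gamma(K)>0$,
$$\int e^{\operatorname{dist}(\eta,K)^2/4}\,d\Gamma(\eta)\le1/\Gamma(K).\tag{6}$$
- (Royen [15].) For closed symmetric convex sets $K$ and $K'$, we have $\Gamma(K\cap K')\ge\Gamma(K)\Gamma(K')$.

Put $\bar X=X/\sqrt n$. Its columns $\bar X_k$ have Euclidean norm at most one.

**Step 1: one group.** Define
$$P_j=\Big\{\eta:\ \sum_{k\in G_j}e^{\langle\eta,\bar X_k\rangle^2/4}\le3d\Big\}.$$
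This set is closed, symmetric and convex. Each summand has $\Gamma$-mean at most $\sqrt2$, so Markov's inequality gives $\Gamma(P_j)\ge1/2$.

For $\eta\in P_j$, the $i$-th largest of the numbers $|\langle\eta,\bar X_k\rangle|$, $k\in G_j$, is at most $2\sqrt{\log(3d/i)}\le2w_i$. Let $Z_j(\eta)=\operatorname{dist}(\eta,P_j)$. Writing an arbitrary $\eta$ as its projection on $P_j$ plus a remainder, we obtain
$$\langle\eta,\bar X_{G_j}u_{G_j}\rangle\le2|u_{G_j}|_w+Z_j(\eta)f_j(u)\qquad\text{for all }\eta\text{ and }u.\tag{7}$$
By (6), $\int e^{Z_j^2/4}\,d\Gamma\le2$.

**Step 2: all groups.** The functions $Z_j$ are nonnegative, even and convex. Hence the sets
$$K_0=\Big\{\sum_je^{Z_j^2/4}\le4m\Big\},\qquad K_j=\big\{e^{Z_j^2/4}\le4m/s\big\}\quad(j\in[m])$$
are closed, symmetric and convex. Markov's inequality gives $\Gamma(K_0)\ge1/2$ and $\Gamma(K_j)\ge1-s/(2m)\ge2^{-s/m}$. By Royen's inequality, $K=\bigcap_{j=0}^mK_j$ satisfies $\Gamma(K)\ge2^{-s-1}$.

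For $\eta\in K$, the $j$-th largest of $Z_1(\eta),\dots,Z_m(\eta)$ is at most
$$2\sqrt{\log\frac{4m}{\max(j,s)}}\le2\nu_{s+j},$$
because $\min(s+j,m)\le e\max(j,s)$. Summing (7) over $j$ gives $\langle\eta,\bar Xu\rangle\le2N(u)$ for all $\eta\in K$ and all $u$.

**Step 3: concentration.** By (6) and Markov's inequality,
$$\mathbf P\big(\operatorname{dist}(\xi/\sigma,K)>2\sqrt{s+1+t}\,\big)\le2^{s+1}e^{-(s+1+t)}\le e^{-t}.$$
Write $\xi/\sigma$ as its projection on $K$ plus a remainder. Step 2 bounds the contribution of the projection, and the Cauchy–Schwarz inequality bounds that of the remainder. This proves (2). ∎

### A.2 Proof of Lemma 1

(a) For $i\le s_0$ we have $(w_i-w_{s_0})^2\le w_i^2-w_{s_0}^2=\log(s_0/i)$, and $\sum_{i\le s_0}\log(s_0/i)\le s_0$. Hence
$$|v|_w\le w_{s_0}\|v\|_1+\sqrt{s_0}\|v\|_2\qquad(v\in\mathbb R^d).$$
Since $\lambda_j\ge w_{s_0}\ge1$, this gives $W\le\|\cdot\|_*$. For the second claim, split $f(u)$ into its parts on $J$ and $J^c$, apply the triangle inequality for the sorted norm, and use $\nu_{s+j}\le\mu_{s+j}\le\mu_j$.

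(b) and (c). We use the usual argument for sorted norms [2]. Let $g=(g_i)$ be a finite family of seminorms, and suppose that $g_i(\beta)=0$ outside a set $S$ with $|S|\le k$. Then $g_i(\beta+u)\ge g_i(\beta)-g_i(u)$ on $S$, and $g_i(\beta+u)=g_i(u)$ off $S$.

Assign the first $|S|$ weights to $S$, in decreasing order of $g_i(\beta)$. Assign the remaining weights to $S^c$, in decreasing order of $g_i(u)$. This assignment bounds $|g(\beta+u)|_\omega$ from below and gives
$$\begin{aligned}|g(\beta)|_\omega-|g(\beta+u)|_\omega&\le|g_S(u)|_\omega-\sum_i\omega_{k+i}\,(g_{S^c}(u))_{i^*}\\&\le2\Big(\sum_{i\le k}\omega_i^2\Big)^{1/2}\|g(u)\|_2-|g(u)|_\omega .\end{aligned}\tag{8}$$
The second line uses $|g_S(u)|_\omega\le\sum_{i\le k}\omega_ig(u)_{i^*}$, the bound $(g_{S^c}(u))_{i^*}\ge g(u)_{(k+i)^*}$, and Cauchy–Schwarz.

The first line of (8), with $g=f$, $S=J$ and $k=s$, is (c).

In cases (L) and (S), apply the second line to the coordinates with $k=ss_0$, and to the group norms with $k=s$. Each application contributes $2\Lambda\|u\|_2$, which proves (b).

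In case (W), apply it inside each group with $k_j=\|\beta_{G_j}\|_0$. Then (b) follows from Cauchy–Schwarz and
$$\sum_j\sum_{i\le k_j}w_i^2\le\sum_{j\in J}(k_jw_{s_0}^2+s_0)\le2\Lambda^2 .$$
∎

### A.3 Proof of Lemma 2

(a) Fix $j\in J$. Sort the entries of $u_{G_j}$ by size and cut them into blocks of $s_0$ entries. The $\ell_2$ norm of each block after the first is at most $s_0^{-1/2}$ times the $\ell_1$ norm of the preceding block. Therefore
$$f_j(u)\le\vartheta_J\big(\|u_{G_j}\|_2+s_0^{-1/2}\|u_{G_j}\|_1\big).\tag{9}$$

In case (L), (9) gives
$$F_{\rm in}(u)\le\frac{\vartheta_J\nu_s}{\sqrt{s_0}\,\lambda_s}\|u\|_*=\frac{\vartheta_JM}{\Lambda}\|u\|_* .$$
So the cone in Condition 3 is empty when $a\ge\vartheta_JM/\Lambda$. Since $M\le\Lambda$, this includes $a\ge\vartheta_J$.

In case (S), let $j'=\min(\lceil jd/s_0\rceil,m)$, so that $\tilde\lambda_{jd}=\lambda_{j'}$. Then
$$\lambda_j^2-\lambda_{j'}^2=\frac2{s_0}\log\frac{j'}{j}\le2\log\frac{2d}{s_0}\le2\lambda_{j'}^2,$$
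and hence $\lambda_j\le\sqrt3\,\tilde\lambda_{jd}$. Assign the weights $\tilde\lambda_i$ with $(j-1)d<i\le jd$ to the group with the $j$-th largest $\ell_1$ norm. This shows that
$$\big|(\|u_{G_j}\|_1)_j\big|_\lambda\le\sqrt3\,|u|_{\tilde\lambda}.$$
Since $\mu_j\le\sqrt{s_0}\lambda_j$, (9) now gives $F_{\rm in}(u)\le\sqrt3\,\vartheta_J\|u\|_*$. The cone is therefore empty when $a\ge\vartheta_J$.

(b) By Cauchy–Schwarz, $F_{\rm in}(u)\le M\|f_J(u)\|_2$. For orthogonal groups, $\|Xu\|_n^2=\sum_jf_j(u)^2$. ∎

### A.4 Proof of Theorems 2 and 3

Let $u=\hat\beta-\beta^*$. We may assume $u\neq0$. Write $h$ for the penalty in (1). Optimality gives $\frac2nX^\top(y-X\hat\beta)\in\partial h(\hat\beta)$, and hence
$$\|Xu\|_n^2\le\frac1n\xi^\top Xu+\frac12\big(h(\beta^*)-h(\hat\beta)\big).$$
On the event (2), Lemma 1 turns this into
$$\frac{\sqrt n}{\sigma}\|Xu\|_n^2\le4A\Lambda\|u\|_2-(A-2)\|u\|_*+8F_{\rm in}(u)-4F_{\rm out}(u)+2\sqrt{s+1+t}\,\|Xu\|_n .$$
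Whether or not $u$ lies in the cone of Condition 3, we have
$$F_{\rm in}(u)\le2a\|u\|_*+\tfrac14F_{\rm out}(u)+\frac{M}{\kappa(a)}\|Xu\|_n .$$
Since $2+16a\le18a=\gamma A/2$, it follows that
$$\frac{\sqrt n}{\sigma}\|Xu\|_n^2+A\Big(1-\frac\gamma2\Big)\|u\|_*+2F_{\rm out}(u)\le4A\Lambda\|u\|_2+r\|Xu\|_n.\tag{10}$$
As in [2, 10], we distinguish two cases.

1. Suppose $r\|Xu\|_n\le2\gamma A\Lambda\|u\|_2$. The right side of (10) is then at most $4(1+\gamma/2)A\Lambda\|u\|_2$. Because $(1+\gamma/2)/(1-\gamma/2)\le1/(1-\gamma)$, the vector $u$ lies in the cone of Condition 2. Thus
$$\frac{\sqrt n}{\sigma}\|Xu\|_n^2\le6A\Lambda\|u\|_2\le\frac{6A\Lambda}{\theta}\|Xu\|_n .$$
Since $6A=216a/\gamma$ and $\|u\|_2\le\|Xu\|_n/\theta$, we obtain the first term of each maximum in (3).

2. Suppose $2\gamma A\Lambda\|u\|_2<r\|Xu\|_n$. The right side of (10) is then at most $3r\|Xu\|_n/\gamma$. Thus
$$\|Xu\|_n\le\frac{3\sigma r}{\gamma\sqrt n},\qquad\|u\|_2\le\frac{r\|Xu\|_n}{72\,a\Lambda}\le\frac{\sigma}{\gamma\sqrt n}\cdot\frac{r^2}{24\,a\Lambda}.$$

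This proves (3) in all three cases. ∎

### A.5 Proof of Corollaries 1 and 2

For Corollary 1, there are two possibilities. If $\rho\ge\vartheta_J$, then $\kappa(a)=\infty$ by Lemma 2(a). Otherwise $\rho\ge1/\kappa(1)\ge1/\kappa(a)$. In both cases Condition 3 holds and $M/\kappa(a)\le a\Lambda$.

Take $t=H$. Since $s+1\le H\le\Lambda^2$, we get $r\le11a\Lambda$. The cone defining $\theta_0$ contains the coordinate vectors, so $\theta_0\le1$. After replacing $\theta$ by $\theta_0$ in (3), the first term of each maximum dominates. Now $a^2\Lambda^2=\max(\Lambda^2,\rho^2M^2)$ gives (4).

Corollary 2 is (3) with $a=1$, $\kappa(1)=\infty$ and $\theta\ge\theta_0$. ∎

### A.6 Proof of Theorem 4

We use the following consequence of [2, Theorem 7.1]. There is an absolute $c>0$ such that, for any design with $p'\ge2$ normalized columns and any $1\le k\le p'/2$,
$$\inf_{\tilde\beta}\sup_{\|\beta^*\|_0\le k}\mathbf P\Big(\|\tilde\beta-\beta^*\|_2^2\ge\frac{c\sigma^2k}{n}\log\frac{ep'}{k}\Big)\ge c .$$
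After decreasing $c$, this holds for all $1\le k\le p'$. Indeed, a larger $k$ can be replaced by $\lfloor p'/2\rfloor$, and $p'=1$ is the estimation of one normal mean.

Apply this first to all columns of $s$ fixed groups, with $(p',k)=(sd,ss_0)$. Then apply it to one column from each group, with $(p',k)=(m,s)$. Both submodels lie in $\mathcal{DS}(s,s_0)$, and the larger of the two rates is at least $H/2$. ∎

### A.7 Proof of Theorem 5

The argument follows Bellec's distinction between the noise barrier and the large signal bias [1]. Rescale so that $\sigma^2/n=1$. Let $\Sigma$ be the matrix in (5), let $\phi=X^\top\xi/n\sim\mathcal N(0,\Sigma)$, and let $u=\tilde\beta-\beta^*$. By optimality, $z=\phi-\Sigma u$ is a subgradient of $\mathcal P$ at $\tilde\beta$. Hence
$$\langle z,x\rangle\le\mathcal P(x)\ \text{ for all }x,\qquad\langle z,\tilde\beta\rangle=\mathcal P(\tilde\beta).\tag{11}$$
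Let $R^2$ be the maximal risk. We may assume $R^2\le ss_0\log m$. Put $s_1=2\lfloor s_0/2\rfloor\ge s_0/2$.

**Step 1: the penalty must be large.** Take $\beta^*=0$. The averages of $\phi$ over the groups are independent centered Gaussians with variance at least $1/2$. Each exceeds $\frac12\sqrt{\log m}$ with probability at least $c\,m^{-1/4}/\sqrt{\log m}$. So, for large $m$, with probability at least $3/4$ this happens in at least $m^{2/3}$ groups. Also $\|u\|_2^2\le4R^2$ with probability at least $3/4$. Fix an outcome on which both events occur.

The average of $\Sigma u$ over $G_j$ is at most $\sqrt d\,\|u_{G_j}\|_2$ in absolute value. The number of groups in which it exceeds $\frac14\sqrt{\log m}$ is therefore at most
$$\frac{16d\|u\|_2^2}{\log m}\le64\,dss_0\le64\sqrt m .$$
For large $m$, there remain $s$ groups in which the average of $z$ is at least $\frac14\sqrt{\log m}$. Let $S$ consist of the $s_1$ largest coordinates of $z$ in each of them. By (11),
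$$\mathcal P(\mathbf 1_S)\ge\tfrac14ss_1\sqrt{\log m}.$$
From now on, $S$ is a fixed set.

**Step 2: a large penalty causes bias.** Choose $v\in\{0,\pm1\}^p$ with support $S$ and zero sum in every group. Then $v\in\mathcal{DS}(s,s_0)$, $\Sigma v=v/2$ and $\mathcal P(v)=\mathcal P(\mathbf 1_S)$. For $\beta^*=\tau v$ with $\tau>0$, (11) gives
$$\tau\langle z,v\rangle=\mathcal P(\tau v+u)-\langle z,u\rangle\ge\tau\mathcal P(v)-2\mathcal P(u).$$
Moreover,
$$\mathbf E\langle z,v\rangle=-\tfrac12\mathbf E\langle u,v\rangle\le\tfrac12R\sqrt{ss_1}.$$
Since $\mathbf E\|u\|_2\le R$, the quantity $\mathbf E\mathcal P(u)$ is bounded uniformly in $\tau$. Letting $\tau\to\infty$ yields
$$R\ge\frac{2\mathcal P(v)}{\sqrt{ss_1}}\ge\frac12\sqrt{ss_1\log m}.$$
Hence $R^2\ge ss_0\log(m)/8$. ∎

### A.8 Proof of Theorem 7

We prove Theorem 7 before Theorem 6, which uses it. We need the matrix deviation inequality [11]. Let $Z$ have $n$ independent isotropic rows with sub-Gaussian constant $\alpha$, and let $T$ be a symmetric subset of the unit ball. Then, with probability at least $1-2e^{-\tau^2}$,
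$$\sup_{x\in T}\big|\|Zx\|_n-\|x\|_2\big|\le\frac{C_0\alpha^2}{\sqrt n}\Big(\mathbf E\sup_{x\in T}\langle g,x\rangle+\tau\Big),$$
where $g$ is standard Gaussian and $C_0$ is an absolute constant.

**Step 1: a uniform comparison.** Define $\bar N$, $\bar F_{\rm in}$ and $\bar F_{\rm out}$ by replacing $f$ with $\bar f$. Put $\epsilon=1/(8C_0\alpha^2)$ and
$$T=\{\Sigma^{1/2}u:\ \|u\|_\Sigma\le1,\ \bar N(u)\le\epsilon\sqrt n\}.$$
Apply Theorem 1 to the $p\times p$ design $\sqrt p\,\Sigma^{1/2}$ and integrate over $t$. Since $\theta_1\le1/2$, we have $n\ge CH$. So, for $C$ large,
$$\mathbf E\sup_{x\in T}\langle g,x\rangle\le2\epsilon\sqrt n+2\sqrt{s+2}\le3\epsilon\sqrt n .$$
Take $\tau=\epsilon\sqrt n$. By homogeneity, with probability at least $1-2e^{-\epsilon^2n}$,
$$\big|\|Xu\|_n-\|u\|_\Sigma\big|\le\frac12\max\Big\{\|u\|_\Sigma,\ \frac{\bar N(u)}{\epsilon\sqrt n}\Big\}\qquad\text{for all }u.\tag{12}$$
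We work on this event, which does not depend on $J$.

**Step 2: single groups.** Since $w_1^2+\nu_1^2\lesssim H$, we may assume $\epsilon\sqrt n\ge w_1+\nu_1$. Applied to the coordinate vectors, (12) gives Condition 1. Applied to vectors supported on $G_j$, it gives
$$|f_j(u)-\bar f_j(u)|\le\tfrac12\big(\bar f_j(u)+|u_{G_j}|_w/\nu_1\big).$$
All the weights $\mu_j$ are at most $\nu_1$, so
$$F_{\rm in}\le\tfrac32\bar F_{\rm in}+\tfrac12W,\qquad\bar F_{\rm out}\le2F_{\rm out}+W.\tag{13}$$
By Cauchy–Schwarz, $\bar F_{\rm in}(u)\le M\|u\|_\Sigma/\kappa_1$. Together with Lemma 1(a), this yields
$$\bar N(u)\le2\|u\|_*+2F_{\rm out}(u)+M\|u\|_\Sigma/\kappa_1.\tag{14}$$

**Step 3: the two cones.** On the cone of Condition 2, (14) gives
$$\bar N(u)\le C_\gamma\Big(\frac{\Lambda}{\theta_1}+\frac{M}{\kappa_1}\Big)\|u\|_\Sigma\le\epsilon\sqrt n\,\|u\|_\Sigma .$$
By (12), $\|Xu\|_n\ge\|u\|_\Sigma/2\ge\theta_1\|u\|_2/2$. Thus $\theta\ge\theta_1/2$.

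On the cone of Condition 3, we have $W(u)\le\|u\|_*<F_{\rm in}(u)/2$. So (13) gives
$$F_{\rm in}(u)\le2\bar F_{\rm in}(u)\le2M\|u\|_\Sigma/\kappa_1 .$$
On this cone we also have $2\|u\|_*+2F_{\rm out}(u)\le8F_{\rm in}(u)$. Hence (14) gives $\bar N(u)\le17M\|u\|_\Sigma/\kappa_1\le\epsilon\sqrt n\,\|u\|_\Sigma$. By (12),
$$\|Xu\|_n\ge\frac{\|u\|_\Sigma}{2}\ge\frac{\kappa_1F_{\rm in}(u)}{4M}.$$
Thus $\kappa(1)\ge\kappa_1/4$. ∎

### A.9 Proof of Theorem 6

For $C$ large we have $qb^2\le1/2$, so $I+B_v$ is positive definite.

**Step 1: from the testing problem to regression.** Let $\mathbf e\in\mathbb R^d$ be the unit vector whose first $q$ entries equal $q^{-1/2}$. From each of the first $n$ observations $(z,y)$, build a covariate vector by
$$x_{G_j}=\tfrac13\big(\sqrt q\,z_j\mathbf e+(I_d-\mathbf e\mathbf e^\top)\zeta_j\big),\qquad j\in[m],$$
where the $\zeta_j$ are fresh independent standard Gaussian vectors.

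Under $\mathbb P$, given $v$, we have $y=qb\langle v,z\rangle+\xi$. Here $\xi$ is Gaussian, independent of $x$, and has variance $\sigma^2=1-qb^2$. Thus $y=\langle x,\beta^*\rangle+\xi$ with
$$\beta^*_{G_j}=3\sqrt q\,b\,v_j\mathbf e,\qquad\beta^*\in\mathcal{DS}(s,s_0),\qquad\|\beta^*\|_2^2=9qb^2 .$$

**Step 2: the design belongs to $\mathcal X(q)$.** Given $v$, we have $q^{-1}I\preceq\operatorname{Cov}(z)\preceq I$. The covariance $\Sigma$ of $x$ therefore satisfies
$$\Sigma_{kk}\le2/9,\qquad\Sigma\succeq I/9,\qquad\Sigma_{G_jG_j}\preceq qI/9 .$$
Since $H+qs\log(em/s)\lesssim sd\log m$, Theorem 7 applies with $\theta_1=1/3$ and $\kappa_1=q^{-1/2}$. With probability tending to one, it gives (12), Condition 1, and $\rho_J\le4\sqrt q$ for all $|J|\le s$.

On the cone defining $\theta_0$, we have $\|u\|_*\le8\Lambda\|u\|_2$ and $\|u\|_1\le8\sqrt{ss_0}\|u\|_2$. Since $\bar f_j(u)\le\|u_{G_j}\|_1$, for $C$ large,
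$$\bar N(u)\le\|u\|_*+\nu_s\|u\|_1\le24\big(\Lambda+\nu_s\sqrt{ss_0}\big)\|u\|_\Sigma\le\epsilon\sqrt n\,\|u\|_\Sigma .$$
By (12), $\theta_0\ge1/6$. Hence $X\in\mathcal X(q)$ with probability tending to one.

**Step 3: the test.** Run the estimator on these $n$ pairs $(x,y)$, with $\sigma^2=1-qb^2$. Let $\hat v$ be the unit vector in the direction of $(\langle\tilde\beta_{G_j},\mathbf e\rangle)_{j\le m}$, chosen arbitrarily if that vector vanishes. Declare $\mathbb P$ if the average of $\langle z,\hat v\rangle^2$ over the last $n$ observations is at most $3/4$.

Under $\mathbb Q$, this average is distributed as $\chi_n^2/n$.

Under $\mathbb P$, with probability tending to one, $\|\tilde\beta-\beta^*\|_2^2\le2qb^2\le\|\beta^*\|_2^2/4$. This implies $\langle v,\hat v\rangle^2\ge3/4$. Conditionally on $v$ and $\hat v$, the average is then distributed as $\chi^2_n/n$ multiplied by
$$1-(1-1/q)\langle v,\hat v\rangle^2\le5/8 .$$
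Both error probabilities tend to zero, which proves (a).

**Step 4: Hermite expansion.** Let $D=\lfloor s^2/n\rfloor$, so that $D\le n$. Let $h_{\boldsymbol\alpha}$ be the orthonormal Hermite polynomials under $\mathbb Q$. By Cauchy–Schwarz, (b) follows if
$$V:=\sum_{|\boldsymbol\alpha|\le D}(\mathbf E_{\mathbb P}h_{\boldsymbol\alpha})^2\longrightarrow1 .$$
Write $\mathbf E_B$ for expectation under $2n$ independent copies of $\mathcal N(0,I+B)$. For one copy $x$,
$$\mathbf E_B\exp\big(\langle\eta,x\rangle-\|\eta\|_2^2/2\big)=\exp(\eta^\top B\eta/2).$$
Hence $\mathbf E_Bh_{\boldsymbol\alpha}$ vanishes when $|\boldsymbol\alpha|$ is odd, and is a homogeneous polynomial of degree $k$ in $B$ when $|\boldsymbol\alpha|=2k$.

For small $B$ and $B'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-BB')^{-n}$ in $L_2(\mathbb Q)$. Apply Parseval's identity to $\sqrt\tau B$ and $\sqrt\tau B'$ for small $\tau>0$, and compare the coefficients of $\tau^k$. This gives
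$$\sum_{|\boldsymbol\alpha|=2k}\mathbf E_Bh_{\boldsymbol\alpha}\,\mathbf E_{B'}h_{\boldsymbol\alpha}=[\tau^k]\det(I-\tau BB')^{-n}.$$
Consequently, with $v'$ an independent copy of $v$,
$$V=\mathbf E_{v,v'}\sum_{k\le D/2}[\tau^k]\det(I-\tau B_vB_{v'})^{-n}.\tag{15}$$

**Step 5: averaging over the overlap.** Let $L$ be the number of common support points of $v$ and $v'$, so that $\langle v,v'\rangle=L/s$. Write $B_v=U_vEU_v^\top$, where
$$U_v=\begin{pmatrix}v&0\\0&1\end{pmatrix},\qquad E=\begin{pmatrix}-(1-1/q)&b\\b&0\end{pmatrix},\qquad \Delta:=U_v^\top U_{v'}=\operatorname{diag}(L/s,1).$$
The nonzero eigenvalues of $B_vB_{v'}$ are those of $(E\Delta)^2$, and hence those of $(\Delta^{1/2}E\Delta^{1/2})^2$. The two eigenvalues $\ell_1,\ell_2$ of the last matrix are nonnegative and satisfy
$$\ell_1+\ell_2\le L^2/s^2+2b^2L/s .$$
For $i\le D$ we have $\binom{n+i-1}{i}\le(2n)^i/i!$. The coefficient of $\tau^k$ in (15) is therefore at most $(2n(\ell_1+\ell_2))^k/k!$.

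For $x,x'\ge0$,
$$\sum_{k\le D}\frac{(x+x')^k}{k!}\le e^{x'}\sum_{k\le D}\frac{x^k}{k!}\le e^{x'}\sum_{k\le D}\frac{(4Dx)^k}{(2k)!}\le e^{x'+2\sqrt{Dx}} .$$
Take $x=2nL^2/s^2$ and $x'=4nb^2L/s=(L/4)\log m$. Since $2\sqrt{Dx}\le3L$, we obtain $V\le\mathbf E(e^3m^{1/4})^L$.

Finally, $\mathbf P(L=l)\le\binom sl(s/m)^l\le(s^2/m)^l/l!$. Therefore
$$1\le V\le\exp\big(e^3m^{1/4}s^2/m\big)\le\exp\big(e^3m^{-1/12}\big)\longrightarrow1 .$$
This proves (b). ∎

## References

1. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
2. P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 3603–3642, 2018.
3. M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9, 2015.
4. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
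5. D. Brzyski, A. Gossmann, W. Su and M. Bogdan. Group SLOPE – adaptive selection of groups of predictors. *J. Amer. Statist. Assoc.* 114, 419–433, 2019.
6. T. T. Cai, A. R. Zhang and Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* 68, 5975–6002, 2022.
7. J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.
8. V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.* 38, 2010.
9. D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
10. Z. Li, Y. Zhang and J. Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548, 2023.
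11. C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.
12. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 188–197, 1991.
13. L. Meier, S. van de Geer and P. Bühlmann. High-dimensional additive modeling. *Ann. Statist.* 37, 2009.
14. T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 2017.
15. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145, 2014.
16. N. Simon, J. Friedman, T. Hastie and R. Tibshirani. A sparse-group Lasso. *J. Comput. Graph. Statist.* 22, 231–245, 2013.
17. N. Simon and R. Tibshirani. Standardization and the group Lasso penalty. *Statist. Sinica* 22, 2012.
18. Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47, 2019; arXiv:1704.07229.
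19. R. Tibshirani. Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. B* 58, 267–288, 1996.
20. R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
21. M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. B* 68, 49–67, 2006.
22. Y. Zhang, Z. Li, S. Liu and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. *J. Mach. Learn. Res.* 25(369), 1–66, 2024.
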